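# Provable Sim-to-real Transfer with Partial Observations: A Short Proof without System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on a class of simulators must work without knowing which of them is the real system. For linear quadratic Gaussian (LQG) systems, Hu, Zhong, Jin and Wang (2022) showed that robust adversarial training has sim-to-real gap $\tilde O(\sqrt{\delta_{\mathscr E}H})$, where $H$ is the horizon and $\delta_{\mathscr E}$ is the intrinsic complexity of the class. We give a short, self-contained proof of this theorem, with a single factor of $\log H$. The original argument identifies the system accurately enough that every controller used afterwards is stabilizing. We instead allow unstable controllers and interrupt them. A drift inequality shows that each interruption comes with a large Bellman error, so the estimate that bounds the regret also pays for the interruptions.

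## 1 Introduction

Simulation provides cheap training data, but the resulting policy is judged in the real world. Robust adversarial training addresses this mismatch by minimizing the worst suboptimality over a class of simulators. Hu et al. (2022) analyzed it for continuous, partially observed systems. They compare the minimax policy with an optimistic learning algorithm, LQG-VTR, and bound the regret of that algorithm.

The hardest part of their proof is keeping the signals bounded. LQG-VTR begins with random exploration and system identification, whose guarantee is imported from Lale et al. (2021). A nested induction, with ten requirements on the length of the exploration, then controls the mismatch between Kalman filters within and across episodes. The proof also needs a logarithmic bound on the number of policy switches and the convergence of two Riccati recursions. This suggests a question:

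> *Can the sim-to-real gap be bounded without proving that any learned controller stabilizes the real system?*

We show that it can. The proof has three simplifications.

- **No identification.** Our comparison policy stops a controller when its bias function becomes large, and then applies zero input for a constant number of steps. Boundedness is immediate. No perturbation analysis is needed, and neither is controllability or observability.
- **No low-switching argument.** The policy replans at least every $\lceil\sqrt{H/d}\rceil$ steps of control, where $d$ is the eluder dimension. The delay adds one term to the usual pigeonhole count.
- **No Riccati recursions.** The reduction to average cost can tolerate an error of order $\sqrt H$. At this precision it follows by summing the Bellman inequality up to a well-chosen time.

The central step is Lemma 9, which shows that an interrupted controller must have made a large Bellman error. We use no lemma of Hu et al. The outside tools are the existence of the Riccati solutions, the Gaussian tail bound, and Ville's inequality.

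### 1.1 Related Work

**Sim-to-real Transfer.** The reduction from the gap to regret goes back to Chen et al. (2022). The LQG formulation, history clipping, the class $\mathcal F$ and the theorem proved here are due to Hu et al. (2022), whose proof is the only earlier one we know. Their lower bound and their estimates of $\delta_{\mathscr E}$ are separate results, which we do not revisit.

**Optimism and Eluder Dimension.** Like Hu et al., we use value-targeted regression (Ayoub et al., 2020). The counting in Lemma 8 adapts Russo and Van Roy (2013). An additive batching cost of $d$ times the batch length appears, for noiseless bandits, in Pacchiano et al. (2022).

**LQR and LQG.** Lale et al. (2021) obtain square-root regret for LQG after a warm-up. Liu (2026) determines minimax rates for fixed affine families without open-loop stability, using pulse identification and supervised restarts. Neither result gives the dependence on $\delta_{\mathscr E}$.

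Falling back to zero input for a dwell time is the circuit breaker of Lu and Mo (2022, 2023). Their regret analysis, for LQR, uses probing noise and consistent parameter estimates to show that the interruptions cease. Adding a detectability term to a value function to obtain a Lyapunov function is a device from model predictive control (Grimm et al., 2005). Our term, the discounted past cost, is a normalizing signal as in adaptive control (Ioannou and Sun, 1996). Our contribution is to use these devices to charge interruptions to Bellman errors.

## 2 Preliminaries

### 2.1 Finite-horizon Linear Quadratic Gaussian

A model $\Theta=(A,B,C)$ evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The vectors $x_0,w_t,z_t$ are independent standard Gaussians. A policy chooses $u_t$ from $(y_0,u_0,\dots,y_t)$ and pays $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, where $Q,R\succ0$ are known. Write
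$$V^\pi(\Theta)=\mathbb E_\pi\sum_{t=0}^Hc_t,\qquad V^\star(\Theta)=\inf_\pi V^\pi(\Theta).$$

### 2.2 Infinite-horizon Linear Quadratic Gaussian

Let $P,\Sigma\succeq0$ solve the control and filtering Riccati equations, which can be written
$$P=C^\top QC+K^\top RK+(A-BK)^\top P(A-BK),\qquad \Sigma=I+FF^\top+\bar A\Sigma\bar A^\top. \tag{1}$$
Here
$$K=(R+B^\top PB)^{-1}B^\top PA,\quad S=C\Sigma C^\top+I,\quad L=\Sigma C^\top S^{-1},\quad F=AL,\quad \bar A=A-FC.$$
These solutions exist and are unique when $A$ is stable. The steady-state Kalman filter of $\Theta$ can be run on any history, starting from $s_0=0$:
$$\hat x_t=s_t+L(y_t-Cs_t),\qquad s_{t+1}=A\hat x_t+Bu_t=\bar As_t+Bu_t+Fy_t. \tag{2}$$

**Bellman Equation.** We write the optimal bias function in terms of the predicted state $s$:
$$h_\Theta(s,y)=\hat x^\top(P-C^\top QC)\hat x+y^\top Qy,\qquad \hat x=s+L(y-Cs).$$
By (1), both terms are positive semidefinite quadratic forms in $(s,y)$. Put $v_t=s_t^\top Ps_t$. Completing the square gives
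$$c_t+v_{t+1}=h_\Theta(s_t,y_t)+(u_t+K\hat x_t)^\top(R+B^\top PB)(u_t+K\hat x_t). \tag{3}$$
With $W=Q+L^\top(P-C^\top QC)L$, we also have
$$\mathbb E_{y\sim\mathcal N(\mu,\Omega)}\,h_\Theta(s,y)=h_\Theta(s,\mu)+\operatorname{tr}(W\Omega),\qquad h_\Theta(s,Cs)=s^\top Ps. \tag{4}$$
Define $J(\Theta)=\operatorname{tr}(WS)$. This is the optimal average cost, although we use only (3) and (4).

**Notation.** A tilde, star or index $\Theta$ marks the quantities of $\tilde\Theta$, $\Theta^\star$ or $\Theta$. A *constant*, including any hidden in $\lesssim$ or $O(\cdot)$, is bounded by a polynomial in $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$ and the parameters $\Phi,\frac1{1-\rho},N_S,N_K,\frac1{1-\gamma_1},\kappa_2,\frac1{\gamma_2}$ of Section 3. Constants do not depend on $n,m,p$ or $H$. We take $H\ge3$.

### 2.3 Sim-to-real Transfer and Robust Adversarial Training

The learner knows a simulator class $\mathscr E$ containing the real system $\Theta^\star$. The gap and the robustly trained policy are
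$$\mathrm{Gap}(\pi)=V^\pi(\Theta^\star)-V^\star(\Theta^\star),\qquad \pi_{\rm RT}=\arg\min_\pi\sup_{\Theta\in\mathscr E}\,[V^\pi(\Theta)-V^\star(\Theta)].$$

### 2.4 The Function Class $\mathcal F$

Fix a clipping length $l$. The domain $\mathcal X$ consists of the tuples
$$X=(u_{-1},\dots,u_{-l-1};\ y_{-1},\dots,y_{-l};\ \hat x;\ \tilde\Theta)$$
with $\|u_{-j}\|\le\bar U$, $\|y_{-j}\|\le\bar Y$, $\|\hat x\|\le\bar X_1$ and $\tilde\Theta\in\mathscr E$. From this clipped history, $\Theta$ predicts the mean observation
$$\mu_\Theta(X)=\sum_{j=1}^{l+1}C\bar A^{j-1}Bu_{-j}+\sum_{j=1}^{l}C\bar A^{j-1}Fy_{-j}.$$
Its prediction for the next bias value of $\tilde\Theta$ is therefore
$$f_\Theta(X)=h_{\tilde\Theta}\big(\tilde A\hat x+\tilde Bu_{-1},\ \mu_\Theta(X)\big)+\operatorname{tr}(\tilde WS_\Theta). \tag{5}$$
The class $\mathcal F=\{f_\Theta|_{\mathcal X}:\Theta\in\mathscr E\}$ is that of Hu et al. (2022, Section 4.4), with their Gaussian expectation evaluated by (4).

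A point $X$ is *$\epsilon$-independent* of $X_1,\dots,X_j$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f-f')(X_i)^2\le\epsilon^2$ and $|(f-f')(X)|\ge\epsilon$. The eluder dimension $d$ at scale $1/H$ is the greatest length of a sequence in $\mathcal X$ in which, for some common $\epsilon\ge1/H$, every point is $\epsilon$-independent of its predecessors. Let $N$ be the $1/H$-covering number of $\mathcal F$ in the supremum norm. As usual in such bounds, we read $d$ as at least $1$ and $N$ as at least $2$. The intrinsic complexity is
$$\delta_{\mathscr E}=d\,\log N\,\|\mathcal F\|_\infty^2 .$$

## 3 Main Results

The following conditions are imposed on every model in $\mathscr E$.

**Assumption 1.** $\|A^j\|\le\Phi\rho^j$ for all $j\ge0$, where $0<\rho<1$.

**Assumption 2.** $\|A\|,\|B\|,\|C\|\le N_S$, $\|K\|\le N_K$ and $\|A-BK\|\le\gamma_1<1$.

**Assumption 3.** $\|F\|\le\kappa_2$ and $\|\bar A^j\|\le\kappa_2(1-\gamma_2)^j$ for all $j\ge0$, where $0<\gamma_2\le1$.

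Assumption 2 is that of Hu et al., and Assumption 3 follows from their strong stability condition. They state open-loop stability for $\Theta^\star$ and then discard the simulators that violate it, at the start of their Section 4. Their reduction maximizes a regret bound over the remaining class. Their constants therefore involve the worst stability parameters in $\mathscr E$, which Assumption 1 makes explicit. We drop their controllability and observability conditions.

**Theorem 1.** *Let Assumptions 1–3 hold and put $D=p\log H$. There is a constant $C_0$ such that, whenever $(1-\gamma_2)^l\le1/H$ and $\bar U,\bar Y,\bar X_1\ge C_0\sqrt D$,*
$$\mathrm{Gap}(\pi_{\rm RT})\ \lesssim\ \sqrt{dH\,D\,(D+\log N)}\ \lesssim\ \sqrt{\delta_{\mathscr E}H}\,\log H .$$

Hu et al. take $l$ of order $\log(Hn+Hp)$ and radii of order $(\sqrt n+\sqrt p)\log H$, with sufficiently large constants. These choices satisfy our conditions, so Theorem 1 contains their Theorem 1. The second inequality holds because $\|\mathcal F\|_\infty\ge\operatorname{tr}Q\gtrsim p$, by (5).

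## 4 Analysis

We reduce the gap to regret and then construct one policy with small regret on every model. Complete proofs are in the appendices.

### 4.1 The Reduction

Let $\mathrm{Regret}_\Theta(\pi)=V^\pi(\Theta)-(H+1)J(\Theta)$.

**Lemma 2 (Reduction).** *For every policy $\pi$,*
$$\mathrm{Gap}(\pi_{\rm RT})\le\sup_{\Theta\in\mathscr E}\mathrm{Regret}_\Theta(\pi)+O(p\sqrt H).$$

### 4.2 The Regret Minimization Algorithm

**A Finite Set of Models.** Use a $1/H$-cover to partition $\mathscr E$ into at most $N$ cells, in each of which the functions $f_\Theta$ differ by at most $2/H$ on $\mathcal X$. From each cell choose a model whose value of $J$ is within $1/H$ of the infimum over that cell. Call the resulting set $\mathcal M$. The representative $\Theta^\circ$ of the cell containing $\Theta^\star$ satisfies
$$\|f_{\Theta^\circ}-f_{\Theta^\star}\|_\infty\le2/H,\qquad J(\Theta^\circ)\le J(\Theta^\star)+1/H. \tag{6}$$

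**Parameters.** Let $\lambda=\max(\rho,1-\gamma_2)$. For constants $\kappa\ge2$ and $C_2\ge1$ chosen in Appendix C, set
$$\Gamma=\kappa D,\qquad k=\Big\lceil\frac{\log\kappa}{1-\lambda}\Big\rceil,\qquad T=\Big\lceil\sqrt{H/d}\Big\rceil,\qquad \beta=C_2\Gamma(\Gamma+\log N).$$
The choice of $k$ ensures $\lambda^k\Gamma\le D$.

> **Algorithm 1.** Repeat the following episode, stopping after time $H$.
>
> 1. **Rest.** Play $u_t=0$ for $2k$ steps.
> 2. **Plan.** Let $\ell(\Theta)=\sum_j(Y_j-f_\Theta(X_j))^2$, summed over all stored samples. Among the $\Theta\in\mathcal M$ with $\ell(\Theta)\le\min_{\mathcal M}\ell+\beta$, choose $\tilde\Theta$ with the least $J$. Let $\tilde s_t,\hat x_t$ denote its filter (2), run on the whole history.
> 3. **Run.** For at most $T$ steps:
>    - Observe $y_t$. Store $Y_t=h_{\tilde\Theta}(\tilde s_t,y_t)$ and $X_t=(u_{t-1},\dots,u_{t-l-1};\,y_{t-1},\dots,y_{t-l};\,\hat x_{t-1};\,\tilde\Theta)$.
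>    - If $Y_t\le\Gamma$, play $u_t=-\tilde K\hat x_t$. Otherwise play $u_t=0$ and **abort** the run.

Signals at negative times are zero. Formula (5) also makes sense outside $\mathcal X$, so the algorithm is defined on every history.

### 4.3 Regret Bound of Algorithm 1

**Theorem 3.** *Under the conditions of Theorem 1, Algorithm 1 has regret $O\big(\sqrt{dH\,D\,(D+\log N)}\big)$ on every model in $\mathscr E$.*

Within a run, the regret telescopes into Bellman errors and a martingale. Each episode adds an overhead of $O(D)$. Only $O(\sqrt{dH})$ runs reach their time limit, and every aborted run contains a Bellman error larger than $D$. It therefore suffices to bound the sum of the absolute Bellman errors, which is done by regression and eluder counting.

Theorem 1 follows from Lemma 2 and Theorem 3.

## 5 Conclusion

The $\tilde O(\sqrt{\delta_{\mathscr E}H})$ gap can be proved without identifying the real system. A model that predicts its own bias function well keeps the signals small, and regression limits how often the chosen model predicts badly. Open-loop stability enters the estimates only through Lemma 6. It would be interesting to remove it while keeping the dependence on $\delta_{\mathscr E}$.

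## Appendix A. Uniform Bounds and the Kalman Filter

Iterating (1) gives geometric series, so $\|P\|,\|\Sigma\|\lesssim1$. Also $\Sigma\succeq I$ and $S\succeq I$. Hence $S$, $L$, $W$ and the form $h_\Theta$ have norm $O(1)$, and $0\le J(\Theta)\lesssim p$.

Define the *discounted past cost* by
$$\omega_0=0,\qquad\omega_{t+1}=\lambda\omega_t+c_t.$$
Since $Q,R\succ0$, unrolling (2) gives $\|s_t\|\lesssim\sum_{j=1}^t\lambda^{j-1}\sqrt{c_{t-j}}$. By Cauchy–Schwarz, for every model and every history,
$$v_t\lesssim\|s_t\|^2\lesssim\omega_t. \tag{7}$$

The next lemma accounts for $x_0$ having covariance $I$ rather than $\Sigma$. The *past* at time $t$ means the history before $y_t$.

**Lemma 4 (Initial Transient).** *Suppose that $\Theta$ generates the data, under any policy. Given the past, $y_t\sim\mathcal N(Cs_t+b_t,\Omega_t)$. Here $\|\Omega_t-S\|\lesssim\lambda^{2t}$, and $b_t$ is unconditionally a centered Gaussian vector with $\|\operatorname{Cov}(b_t)\|\lesssim\lambda^{2t}$.*

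*Proof.* By conditioning on any random seed, we may assume that the policy is deterministic. Put $\eta_t=x_t-s_t$ and $e_t=y_t-Cs_t$. Then
$$\eta_0=x_0,\qquad \eta_{t+1}=\bar A\eta_t+w_t-Fz_t,\qquad e_t=C\eta_t+z_t.$$
Thus $(e_t)$ is a centered Gaussian process that does not depend on the policy. The past and $e_{<t}$ determine each other.

If $x_0$ had covariance $\Sigma$, then so would every $\eta_t$, by (1). We would also have $\operatorname{Cov}(\eta_{t+1},e_t)=\bar A\Sigma C^\top-F=0$, so the $e_t$ would be independent with covariance $S$. Since $x_0$ enters $e_t$ through $C\bar A^tx_0$, the actual covariances are
$$\operatorname{Cov}(e_t,e_j)=S\,\mathbf 1\{t=j\}-C\bar A^t(\Sigma-I)(C\bar A^j)^\top .$$
In particular, $G=\operatorname{Cov}(e_t,e_{<t})$ has norm $O(\lambda^t)$. The actual covariance of $(x_0,w,z)$ dominates $\|\Sigma\|^{-1}$ times the hypothetical one, so $\operatorname{Cov}(e_{<t})\succeq\|\Sigma\|^{-1}I$. The claims now follow from Gaussian conditioning:
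$$b_t=\mathbb E[e_t\mid e_{<t}],\qquad\operatorname{Cov}(b_t)=G\operatorname{Cov}(e_{<t})^{-1}G^\top,\qquad\Omega_t=\operatorname{Cov}(e_t)-\operatorname{Cov}(b_t).\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

By the definition of $\pi_{\rm RT}$, it suffices to show that every policy costs at least $(H+1)J(\Theta)-O(p\sqrt H)$ on every $\Theta\in\mathscr E$. We may assume that its cost $V$ is at most $(H+1)J(\Theta)\lesssim pH$. Then (7) gives
$$\sum_{t=0}^{H+1}\mathbb E\|s_t\|^2\lesssim V\lesssim pH.$$
So one of the last $\lceil\sqrt H\rceil$ indices in this sum, say $t_1$, has $\mathbb Ev_{t_1}\lesssim p\sqrt H$. By (3), (4), Lemma 4 and Cauchy–Schwarz,
$$\mathbb E[c_t+v_{t+1}-v_t]\ \ge\ J(\Theta)-O\big(\mathbb E[\|s_t\|\|b_t\|]+p\lambda^t\big)\ \ge\ J(\Theta)-O(\lambda^tp\sqrt H).$$
Sum over $t<t_1$ and discard the remaining nonnegative costs. This gives $V\ge t_1J(\Theta)-O(p\sqrt H)$. Finally, $(H+1-t_1)J(\Theta)\lesssim p\sqrt H$. $\blacksquare$

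## Appendix C. Proof of Theorem 3

Let an arbitrary $\Theta^\star\in\mathscr E$ generate the data. Call $t$ *active* if it belongs to a run, including the step at which a run aborts. The past determines whether $t$ is active and which model $\tilde\Theta$ is in use. For active $t$, write $v_t=\tilde s_t^\top\tilde P\tilde s_t$ and $J_t=J(\tilde\Theta)$, and define
$$M_t=\mathbb E[Y_t\mid\text{past}],\qquad\xi_t=Y_t-M_t,\qquad\Delta_t=M_t-v_t-J_t.$$
Here $\Delta_t$ is the *Bellman error*. Sums of these quantities range over active times. By the definitions and (3),
$$Y_t=v_t+J_t+\Delta_t+\xi_t,\qquad\text{and}\qquad c_t+v_{t+1}=Y_t\ \text{ unless the run aborts at }t, \tag{8}$$
where $v_{t+1}$ refers to the same model. At an abort we still have $c_t=y_t^\top Qy_t\le Y_t$.

Until the end of Section C.4, hidden constants are independent of $\kappa$ and $C_2$. We use one martingale inequality, proved in Appendix D.

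**Lemma 5 (Concentration).** *There is a constant $C_1$ with the following property. If each $\phi_t\in[-1,1]$ is determined by the past, then with probability at least $1-\delta$, simultaneously for all $t_1$,*
$$\sum_{t<t_1}\phi_t\xi_t\le\sum_{t<t_1}\phi_t^2M_t+C_1\log(1/\delta).$$

### C.1 Bounded Signals and the Clipping Error

Let $y^0_t$ be the output that the same noise would produce under zero input. By Assumption 1, it is a centered Gaussian vector whose covariance has norm $O(1)$. A standard Gaussian vector in $\mathbb R^p$ has norm above $\sqrt p+x$ with probability at most $e^{-x^2/2}$. Hence there is an event $\mathcal V$ of probability $1-O(1/H)$ on which
$$\|y_t^0\|\lesssim\sqrt D,\qquad\|b_t\|\lesssim\lambda^t\sqrt D\qquad\text{for all }t\le H.$$

**Lemma 6 (Bounded Signals).** *On every history, $c_t\lesssim\Gamma+\|y_t^0\|^2$. There is a deterministic $\Lambda\lesssim\Gamma$ such that, if $C_0$ is a large enough multiple of $\sqrt\kappa$, the following hold on $\mathcal V$.*

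1. *At the first step of every run, $\omega_t\lesssim D$.*
2. *For active $t$ and all $\Theta\in\mathscr E$, we have $X_t\in\mathcal X$ and $M_t,f_\Theta(X_t)\in[0,\Lambda]$.*
3. *The approximation errors satisfy*
$$\sum_t\Big(|M_t-f_{\Theta^\circ}(X_t)|+|v_t+J_t-f_{\tilde\Theta}(X_t)|\Big)\lesssim\Gamma .$$

*Proof.* A nonzero input has $u_t^\top Ru_t\le Y_t\le\Gamma$ by (8), so $\|u_t\|\lesssim\sqrt\Gamma$ always. The first assertion follows from Assumption 1 and
$$y_t=y_t^0+\sum_{j=1}^tC^\star(A^\star)^{j-1}B^\star u_{t-j}.$$
On $\mathcal V$ we therefore have $c_t,\omega_t\lesssim\Gamma$ throughout. In the last $k$ steps of a rest, the same formula gives $c_t\lesssim D+\lambda^{2k}\Gamma\lesssim D$. The next run thus starts with $\omega_t\lesssim D+\lambda^k\Gamma\lesssim D$, which is part 1.

By (2) and (7), all inputs, outputs and filter states, for every model, have norm $O(\sqrt\Gamma)$. Thus $X_t\in\mathcal X$. Clipping discards a geometric tail, so
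$$\|\mu_\Theta(X_t)-C_\Theta s_t^\Theta\|\lesssim(1-\gamma_2)^l\sqrt\Gamma\le\sqrt\Gamma/H .$$
By (4), (5) and Lemma 4,
$$\begin{aligned}
f_\Theta(X_t)&=h_{\tilde\Theta}(\tilde s_t,\ \mu_\Theta(X_t))+\operatorname{tr}(\tilde WS_\Theta),\\
M_t&=h_{\tilde\Theta}(\tilde s_t,\ C^\star s_t^\star+b_t)+\operatorname{tr}(\tilde W\Omega_t),\\
v_t+J_t&=h_{\tilde\Theta}(\tilde s_t,\ \tilde C\tilde s_t)+\operatorname{tr}(\tilde W\tilde S).
\end{aligned}$$
Each expression is nonnegative and $O(\Gamma)$, which proves part 2.

On arguments of this size, $h_{\tilde\Theta}$ is $O(\sqrt\Gamma)$-Lipschitz. Compare the first line at $\Theta=\Theta^\star$ with the second, and at $\Theta=\tilde\Theta$ with the third. Together with (6), this bounds the $t$-th summand in part 3 by $O(\Gamma/H+\lambda^t\Gamma)$. $\blacksquare$

### C.2 The Optimistic Model

**Lemma 7 (Optimism).** *If $C_2$ is a large enough constant, then with probability $1-O(1/H)$ every planning step selects a model with*
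$$J(\tilde\Theta)\le J(\Theta^\star)+1/H,\qquad\sum_j(f_{\tilde\Theta}-f_{\Theta^\circ})(X_j)^2\le4\beta,$$
*where the sum is over the samples stored so far.*

*Proof.* For each $\Theta\in\mathcal M$, put $g_j=(f_\Theta-f_{\Theta^\circ})(X_j)$. Apply Lemma 5 with $\delta=1/(NH)$ and with $\phi_j$ equal to $g_j/(4\Lambda)$ truncated to $[-1,1]$, and take a union bound over $\mathcal M$. On $\mathcal V$ no truncation occurs and $M_j\le\Lambda$, so
$$\sum_jg_j\xi_j\le\tfrac14\sum_jg_j^2+4C_1\Lambda\log(NH).$$
Lemma 6 also gives $\sum_j|g_j|\,|M_j-f_{\Theta^\circ}(X_j)|\lesssim\Gamma^2$. Since $\log H\le\Gamma$, a large enough $C_2$ yields
$$\ell(\Theta)-\ell(\Theta^\circ)=\sum_jg_j^2-2\sum_jg_j\big(\xi_j+M_j-f_{\Theta^\circ}(X_j)\big)\ \ge\ \tfrac12\sum_jg_j^2-\beta .$$
In particular, $\Theta^\circ$ is always eligible in Step 2, and (6) gives the first claim. The selected model satisfies $\ell(\tilde\Theta)\le\ell(\Theta^\circ)+\beta$, which gives the second. $\blacksquare$

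### C.3 The Total Bellman Error

**Lemma 8.** *On $\mathcal V$ and the event of Lemma 7, $\ \sum_t|\Delta_t|\lesssim\sqrt{d\beta H}$.*

*Proof.* Let $G_t=f_{\tilde\Theta}-f_{\Theta^\circ}$, where $\tilde\Theta$ is the model used at time $t$. By part 3 of Lemma 6,
$$\sum_t|\Delta_t|\le\sum_t|G_t(X_t)|+O(\Gamma).$$

Fix $\epsilon\ge1/H$ and take a row of empty bins. Go through the active times with $|G_t(X_t)|>\epsilon$ in order. Place $X_t$ in the first bin whose current points satisfy $\sum_jG_t(X_j)^2\le\epsilon^2$. Each point is then $\epsilon$-independent of its predecessors in its bin, so a bin holds at most $d'=\min(d,H+1)$ points.

When $X_t$ is placed, at most $T-1$ bins contain a point of the current run. By Lemma 7, at most $4\beta/\epsilon^2$ other bins can reject it. Hence
$$\#\{t:|G_t(X_t)|>\epsilon\}\le d'\,(T+4\beta/\epsilon^2).$$
Integrate over $\epsilon\in[0,\Lambda]$, using the trivial count $H+1$ below $\epsilon_0=\sqrt{d\beta/H}\ge1/H$:
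$$\sum_t|G_t(X_t)|\le(H+1)\epsilon_0+d'T\Lambda+4d\beta/\epsilon_0 .$$
The claim follows because $d'T\lesssim\sqrt{dH}$ and $\Lambda\lesssim\Gamma\le\sqrt\beta$. $\blacksquare$

### C.4 The Number of Aborts

**Lemma 9 (Aborts Reveal Errors).** *If $\kappa$ is a large enough constant, then with probability $1-O(1/H)$ every aborted run contains a time with $\Delta_t>D$.*

*Proof.* For each $t\le H$, apply Lemma 5 with $\delta=H^{-2}$, taking $\phi_t=\kappa^{-1/2}$ and all other weights zero. Outside an event of probability $O(1/H)$, the event $\mathcal V$ holds and every active time satisfies
$$\xi_t\le\Lambda/\sqrt\kappa+2C_1\sqrt\kappa\log H\lesssim\sqrt\kappa\,D .$$

Consider a run in which $\Delta_t\le D$ throughout, and put $U_t=v_t+\omega_t$. By (7), $(1-\lambda)\omega_t\ge\alpha U_t$ for some $\alpha\in(0,1)$ with $1/\alpha\lesssim1$. Since $J_t\lesssim D$, equation (8) gives
$$Y_t+\lambda\omega_t\ =\ U_t-(1-\lambda)\omega_t+J_t+\Delta_t+\xi_t\ \le\ (1-\alpha)U_t+O(\sqrt\kappa\,D). \tag{9}$$
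If the run continues past $t$, the left side of (9) equals $c_t+v_{t+1}+\lambda\omega_t=U_{t+1}$. The run starts with $U_t\lesssim D$, by Lemma 6 and (7). Iterating (9) therefore gives $U_t\lesssim\sqrt\kappa\,D$ at every step of the run, and then (9) gives $Y_t\lesssim\sqrt\kappa\,D$ as well.

The hidden constant does not depend on $\kappa$. For large $\kappa$ we thus have $Y_t\le\kappa D=\Gamma$ at every step, and the run does not abort. $\blacksquare$

### C.5 Proof of Theorem 3

Fix $\kappa$ as in Lemma 9, $C_2$ as in Lemma 7 and $C_0$ as in Lemma 6. From now on, $k\lesssim1$, $\Gamma\lesssim D$ and $\beta\lesssim D(D+\log N)$.

Let $\mathcal G$ be the intersection of $\mathcal V$, the events of Lemmas 7 and 9, and the event of Lemma 5 for $\phi_t\equiv H^{-1/2}$ and $\delta=1/H$. Then $\mathbb P(\mathcal G^c)\lesssim1/H$, and on $\mathcal G$ we have $\sum_t\xi_t\lesssim D\sqrt H$.

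Work on $\mathcal G$. Over a run occupying times $t_0,\dots,t_1$, equation (8) telescopes to
$$\sum_{t=t_0}^{t_1}c_t\le v_{t_0}+\sum_{t=t_0}^{t_1}(J_t+\Delta_t+\xi_t).$$
By Lemma 6 and (7), both $v_{t_0}$ and the cost of a rest are $O(D)$. Every episode but the last either runs for $T$ steps or aborts. By Lemma 9, the number of episodes is therefore at most
$$1+\frac{H+1}T+\frac1D\sum_t|\Delta_t| .$$
Sum over episodes, using $J_t\le J(\Theta^\star)+1/H$ and $J(\Theta^\star)\ge0$, and then apply Lemma 8:
$$\sum_{t=0}^Hc_t-(H+1)J(\Theta^\star)\ \lesssim\ D\sqrt{dH}+\sum_t|\Delta_t|\ \lesssim\ \sqrt{d\beta H}.$$

It remains to bound the cost outside $\mathcal G$. The first assertion of Lemma 6 and $\mathbb E\|y_t^0\|^4\lesssim p^2$ give $\mathbb E(\sum_tc_t)^2\lesssim H^2D^2$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal G^c}\sum_{t=0}^Hc_t\Big]\lesssim D\sqrt H .$$
The regret is therefore $O(\sqrt{d\beta H})=O\big(\sqrt{dH\,D\,(D+\log N)}\big)$. $\blacksquare$

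## Appendix D. Proof of Lemma 5

By Lemma 4, given the past, $Y_t$ is the squared norm of a Gaussian vector whose covariance has norm $O(1)$. Choose $C_1$ so that this norm is at most $C_1/4$. In an eigenbasis,
$$Y_t=\sum_i(\mu_i+\sqrt{\nu_i}\,\zeta_i)^2,\qquad M_t=\sum_i(\mu_i^2+\nu_i),$$
where $0\le\nu_i\le C_1/4$ and the $\zeta_i$ are independent standard Gaussians. For $|a|\le1/C_1$ we have $|2a\nu_i|\le1/2$. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\begin{aligned}
\log\mathbb E[e^{aY_t}\mid\text{past}]&=\sum_i\Big(\frac{a\mu_i^2}{1-2a\nu_i}-\frac12\log(1-2a\nu_i)\Big)\\
&\le aM_t+\sum_i\big(4a^2\nu_i\mu_i^2+2a^2\nu_i^2\big)\ \le\ aM_t+C_1a^2M_t .
\end{aligned}$$
Taking $a=\phi_t/C_1$ shows that $\exp\big(C_1^{-1}\sum_{t<t_1}(\phi_t\xi_t-\phi_t^2M_t)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. $\blacksquare$
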